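# On the approximation gap between linear recurrent encoder-decoders and RNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear recurrent encoder-decoders can represent time-inhomogeneous relationships, which linear RNNs cannot. We determine the exponent of their largest advantage on time-homogeneous linear targets, where both architectures apply. The error is the worst case over bounded inputs, integrated over the output time. We prove that if a linear encoder-decoder with a coding vector of size $N$ and arbitrary widths has error $\epsilon$, then a stable linear RNN of width $CN$ has error at most $C\sqrt N\epsilon$. The constant $C$ is absolute, and the target only needs a finite norm. We also prove that the exponent $1/2$ is optimal. For every order of smoothness there are targets on which the error decays polynomially faster in the coding vector size than in the RNN width, and the gain in the exponent tends to $1/2$ as the smoothness grows. For the peak error, the same gain separates time-varying from time-invariant linear recurrences.

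## 1 Introduction

An encoder-decoder compresses an input sequence into a coding vector and generates the output from that vector alone (Cho et al., 2014; Sutskever et al., 2014). A recurrent neural network (RNN) also compresses its input, but its hidden state must be updated by one fixed rule at all times. What does this requirement cost?

Li, Jiang & Li (2022) asked how the two architectures fundamentally differ. In the linear setting, they showed that encoder-decoders can approximate time-inhomogeneous targets, and that the coding vector size acts as the rank of a temporal product. This leaves open the comparison on the targets that both architectures can approximate. For a time-homogeneous target, one might expect the best coding vector to be essentially the state of an RNN. In the $L^2$ operator norm this is true, by the theorem of Adamjan, Arov & Krein (1971).

We settle the exponent of the gap in the norm of Li, Jiang & Li (2022), which is defined by bounded inputs. For linear models and time-homogeneous linear targets, our contributions are the following.

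1. Every encoder-decoder with coding vector size $N$ can be replaced by a stable RNN of width $O(N)$, at the cost of a factor $O(\sqrt N)$ in the error. The constants do not depend on the target, the input dimension, or the encoder and decoder widths.
2. The exponent $1/2$ is optimal. On scalar targets with smoothness $\alpha$ and exponentially decaying memory, the worst-case RNN error is $m^{-\alpha}$ up to logarithms. Wide encoder-decoders achieve $N^{-\alpha-\gamma(\alpha)}$, where $\gamma(\alpha)>0$ and $\gamma(\alpha)\to1/2$.
3. On the same class, time-varying recurrences with $m$ states achieve peak error $O(m^{-\alpha-\gamma(\alpha)})$. Time-inhomogeneous models can therefore save memory even when the target is time-homogeneous.

**Organisation.** Section 2 discusses earlier work, Section 3 fixes the setting, and Section 4 states the results. The appendices contain the proofs.

**Notations.** Bold letters denote functions of time or families of functionals. Constants $C$ are absolute, while $C_\alpha,c_\alpha>0$ depend only on $\alpha$. They may change from line to line. A matrix is *stable* if its eigenvalues have negative real parts.

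## 2 Related work

The functional approach to sequence modelling was developed for linear RNNs by Li et al. (2021) and for encoder-decoders by Li, Jiang & Li (2022); see Jiang et al. (2023) for a survey. These works bound the error of each architecture through smoothness, memory and singular values. They do not compare the best errors of the two architectures on a given target.

Such a comparison is classical in Hilbert spaces. A Hankel operator has a best rank-$N$ approximation that is again Hankel (Adamjan et al., 1971). Treil & Volberg (1994) gave a fixed point version, which is one of our tools. Glover, Curtain & Partington (1988) bounded $L^1$ errors of impulse responses when the Hankel singular values are summable. Kapralov, Musco & Sheth (2025) constructed accurate low rank Hankel approximations of finite positive semidefinite Hankel matrices. Our Theorem 4.1 compares two $L^1$ errors directly, without summability or positivity assumptions.

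Low rank approximation of difference kernels was studied by Temlyakov (1987). In $L^p$ with $p<2$, it is linked to the non-rigidity of Hadamard and Fourier matrices (Alman & Williams, 2017; Dvir & Liu, 2020). Malykhin (2020) and Sinai (2026) transferred non-rigidity to the Walsh and trigonometric systems, respectively. Malykhin (2026) obtained polynomial savings for circulant matrices and for difference kernels of trigonometric polynomials. His matrix estimate drives the upper bounds in Theorems 4.2 and 4.4. We include a proof as Lemma B.1 and claim no novelty for it. To our knowledge, Theorem 4.1 and the comparisons between architectures are new.

## 3 Problem formulation

**Targets.** Inputs are continuous paths $\boldsymbol x:(-\infty,0]\to\mathbb R^d$ that vanish at infinity, with $\|\boldsymbol x\|=\sup_s\|x_s\|_\infty$. A linear target $\boldsymbol H=\{H_t:t\ge0\}$ has a representation $\rho$:
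$$H_t(\boldsymbol x)=\int_0^\infty\rho(t,s)^\top x_{-s}\,ds .$$
As in Li, Jiang & Li (2022), its norm is
$$\|\boldsymbol H\|=\int_0^\infty\sup_{\|\boldsymbol x\|\le1}|H_t(\boldsymbol x)|\,dt=\int_0^\infty\!\!\int_0^\infty\|\rho(t,s)\|_1\,ds\,dt=\|\rho\|_{L^1}.\tag{1}$$

**Definition 3.1.** *A time-homogeneous target is one with $\rho(t,s)=h(t+s)$, where $h:(0,\infty)\to\mathbb R^d$ is measurable and*
$$\|\boldsymbol H\|=\int_0^\infty u\|h(u)\|_1\,du<\infty .$$
*We identify the target with $h$. For $\alpha\in\mathbb N_+$, the class $\mathcal C^\alpha$ consists of the scalar $h\in C^\alpha[0,\infty)$ with $|h^{(j)}(u)|\le e^{-u}$ for $0\le j\le\alpha$.*

**The encoder-decoder model.** A linear recurrent encoder-decoder has the representation
$$\hat\rho(t,s)^\top=c^\top e^{Vt}P\,Qe^{Ws}U.\tag{2}$$
Here $W\in\mathbb R^{m_E\times m_E}$ and $V\in\mathbb R^{m_D\times m_D}$ are stable, $U\in\mathbb R^{m_E\times d}$, $Q\in\mathbb R^{N\times m_E}$, $P\in\mathbb R^{m_D\times N}$ and $c\in\mathbb R^{m_D}$. The coding vector has size $N$. Thus (2) is a *temporal product of rank at most $N$*, by which we mean a kernel
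$$L(t,s)=\sum_{n=1}^N\varphi_n(t)v_n(s),\qquad\varphi_n\in L^1(0,\infty),\quad v_n\in L^1((0,\infty),\mathbb R^d),\tag{3}$$
with real factors. Let $\mathcal E_N(h)$ be the infimum of the error (1) over all models (2) with coding vector size $N$ and arbitrary widths.

**Relation with RNNs.** A stable linear RNN of width $m$ has $\hat\rho(t,s)=\hat h(t+s)$, where $\hat h(u)^\top=c^\top e^{Wu}U$ and $W\in\mathbb R^{m\times m}$ is stable. Let $\mathcal R_m(h)$ be the infimum of its error (1). Both $\mathcal E_N$ and $\mathcal R_m$ are non-increasing. Taking $V=W$ and $P=Q=I$ shows that $\mathcal E_N\le\mathcal R_N$.

## 4 Approximation results

We first bound the advantage of encoder-decoders on every time-homogeneous target. We then show that the exponent of this bound cannot be improved.

### 4.1 From coding vectors to hidden states

**Theorem 4.1.** *There is an absolute constant $C_0\in\mathbb N_+$ with the following property. Let $d,N\in\mathbb N_+$ and $\epsilon>0$. Suppose that a time-homogeneous target $h$ and a temporal product $L$ of rank at most $N$ satisfy $\|h(t+s)-L(t,s)\|_{L^1}\le\epsilon$. Then some stable linear RNN of width $C_0N$ has error at most $C_0\sqrt N\epsilon$. In particular,*
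$$\mathcal R_{C_0N}(h)\le C_0\sqrt N\,\mathcal E_N(h).\tag{4}$$

Appendix A contains the proof. The target may be discontinuous and may involve infinitely many time scales. The bound does not depend on the ratio $\|\boldsymbol H\|/\epsilon$, so it applies at every accuracy. Only the form (3) is used, so the linear encoder and decoder need not be recurrent.

The proof builds a Hilbert norm from the error of the given model. In that norm, a fixed point argument selects $O(N)$ decay modes. A further $O(N)$ modes make the residual small at every time scale and frequency. The factor $\sqrt N$ enters only when we return to the norm (1).

### 4.2 Approximation rates and the exact exponent

**Theorem 4.2.** *There are numbers $\gamma(\alpha)\in(0,1/2)$, with $\gamma(\alpha)\to1/2$ as $\alpha\to\infty$, such that the following hold for each $\alpha\in\mathbb N_+$.*

1. *For every $h\in\mathcal C^\alpha$ and $m,N\in\mathbb N_+$, some model (2) with $m_E=m_D=m$ and coding vector size $N$ satisfies*
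$$\|\boldsymbol H-\widehat{\boldsymbol H}\|\le C_\alpha\big(m^{-\alpha}+N^{-\alpha-\gamma(\alpha)}\big).\tag{5}$$
2. *There is a target $h_\alpha\in\mathcal C^\alpha$ such that, for all $m\ge2$,*
$$c_\alpha m^{-\alpha}(\log m)^{-3\alpha-3}\le\mathcal R_m(h_\alpha)\le C_\alpha m^{-\alpha}.\tag{6}$$

The proof is in Appendix B. To reach accuracy $\epsilon$ on $h_\alpha$, an RNN needs $\epsilon^{-1/\alpha+o(1)}$ states. A coding vector of size $O(\epsilon^{-1/(\alpha+\gamma(\alpha))})$ suffices. The saving concerns the coding vector only, since (5) still uses widths of order $\epsilon^{-1/\alpha}$.

The two theorems determine the exponent of the gap. Write $\theta_{\mathcal E}(h)=\sup\{\theta:\mathcal E_N(h)=O(N^{-\theta})\}$, and define $\theta_{\mathcal R}(h)$ in the same way.

**Corollary 4.3.** *With the supremum taken over time-homogeneous targets satisfying $\mathcal E_N(h)>0$,*
$$\sup_h\frac{\mathcal R_{C_0N}(h)}{\mathcal E_N(h)}=N^{1/2+o(1)}\qquad(N\to\infty).\tag{7}$$
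*Every time-homogeneous target satisfies*
$$\theta_{\mathcal R}(h)\le\theta_{\mathcal E}(h)\le\theta_{\mathcal R}(h)+\tfrac12,\tag{8}$$
*and $1/2$ cannot be replaced by a smaller number, even for $d=1$.*

In particular, the two architectures converge faster than every power on exactly the same time-homogeneous targets.

### 4.3 Time-varying recurrences

An encoder-decoder compresses its input once. The saving persists when inputs and outputs are processed continuously. Consider
$$\dot z_t=W_tz_t+U_tx_t,\qquad o_t=c_t^\top z_t,\qquad z_t\in\mathbb R^m,\quad t\in\mathbb R.\tag{9}$$
The coefficients are bounded, piecewise continuous and independent of the input. Inputs are scalar, continuous and compactly supported, and the state is zero before the input starts. The *peak error* is
$$\sup_{t\in\mathbb R}\ \sup_{\|\boldsymbol x\|\le1}\Big|o_t-\int_0^\infty h(u)x_{t-u}\,du\Big|.$$

**Theorem 4.4.** *For every $h\in\mathcal C^\alpha$ and $m\ge2$, some model (9) with periodic coefficients and diagonal $W_t$ has peak error at most $C_\alpha m^{-\alpha-\gamma(\alpha)}$. On the target $h_\alpha$, the peak error is at least*

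- *$c_\alpha m^{-\alpha}(\log m)^{-3\alpha-3}$ for every model (9) with constant coefficients;*
- *$c_\alpha m^{-\alpha-1/2}(\log m)^{-3\alpha-3}$ for every model (9).*

The construction, given in Appendix C, runs small encoder-decoders on a fixed schedule. The theorem counts the states that store the input. It does not count the cost of describing the coefficients.

## 5 Conclusion

On time-homogeneous linear targets, and in the norm (1), the largest advantage of a linear coding vector of size $N$ over a linear RNN of width $C_0N$ is $N^{1/2+o(1)}$. The architectures therefore differ even on the targets they share. We have not determined the best $\gamma(\alpha)$ for a fixed $\alpha$, or whether the factor $\sqrt N$ is attained up to a constant. Our constants are large, and nonlinear models are not covered.

**Reproducibility statements.** The results are theoretical. Their proofs are located as follows.

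| Result | Content | Proof |
|---|---|---|
| Theorem 4.1 | Replacing a coding vector by an RNN | Appendix A |
| Theorem 4.2, Corollary 4.3 | Rates and the exact exponent | Appendix B |
| Theorem 4.4 | Time-varying recurrences | Appendix C |

## A From coding vectors to hidden states

### A.1 Preliminaries

We view a $\mathbb C^d$-valued function as a scalar function on $\mathcal S=(0,\infty)\times\{1,\dots,d\}$. Products, absolute values, weights and ordinary integrals act componentwise. The symbol $\int_{\mathcal S}$ also sums over the components. The pairing $\langle g,G\rangle=\int_{\mathcal S}gG$ is bilinear, and $y_\tau=y(\tau+\cdot)$.

The first lemma is the form of the Adamjan–Arov–Krein theorem due to Treil & Volberg (1994). We recall their argument.

**Lemma A.1.** *Let $\Gamma$ be a bounded operator between Hilbert spaces with $\Gamma S=T\Gamma$, where $S$ is an isometry and $T$ a contraction. Suppose that $\|\Gamma f\|\le\sigma\|f\|$ on a closed subspace of codimension at most $n$. Then, for any $\sigma'>\sigma$, we have $\|\Gamma f\|\le\sigma'\|f\|$ on an $S$-invariant closed subspace of codimension at most $n$.*

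*Proof.* The spectrum of $\Gamma^*\Gamma$ above $\sigma^2$ consists of at most $n$ eigenvalues. After decreasing $\sigma'$, we may assume that $J=\sigma'^2I-\Gamma^*\Gamma$ is invertible. Let $\mathcal H_\pm$ be its positive and negative spectral subspaces, normed by $\||J|^{1/2}f\|$. Then $\dim\mathcal H_-\le n$.

The form of $J$ is non-negative on a subspace exactly when that subspace lies in the graph of a contraction $K:\mathcal H_+\to\mathcal H_-$. Since $S^*JS\ge J$, for each $K$ there is a contraction $K'$ with $S(\operatorname{graph}K)\subset\operatorname{graph}K'$. In block form, this condition reads
$$K'(S_{++}+S_{+-}K)=S_{-+}+S_{--}K .$$
It is convex in $K'$. It is also closed in $(K,K')$ for the weak operator topology, because $\dim\mathcal H_-<\infty$. The contractions form a compact convex set in that topology, so the Fan–Glicksberg theorem gives a solution with $K'=K$. Its graph is the required subspace. □

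**Lemma A.2** (Lewis, 1978)**.** *Every real $M$-dimensional subspace of $L^1(\mathcal S)$, $M\ge1$, has a basis $\lambda\psi_1,\dots,\lambda\psi_M$, where $\lambda$ is a probability density,*
$$\sum_n\psi_n^2=\mathbf 1_{\{\lambda>0\}},\qquad M\int_{\mathcal S}\psi_n\psi_k\lambda=\delta_{nk}.$$

### A.2 Proofs

*Proof of Theorem 4.1.* Put $E(t,s)=h(t+s)-L(t,s)$.

**Step 1: weights adapted to the error.** Define
$$p(t)=\frac1\epsilon\int_{\mathcal S}|E(t,\cdot)|,\qquad q_0(s)=\frac1\epsilon\int_0^\infty|E(t,s)|\,dt+\kappa\Big(e^{-s}+\sum_n|v_n(s)|\Big).$$
Then $\int p\le1$. We take $\kappa>0$ so small that $\int_{\mathcal S}q_0\le2$. Set
$$\omega(s)=\int_0^\infty\min\Big(\frac s\sigma,\frac\sigma s\Big)^{1/2}q_0(\sigma)\,d\sigma,\qquad q(s)=q_0(s)+\frac{\omega(s)}s,\qquad b(s)=\int_0^s\frac{d\sigma}{q(\sigma)}.$$
The definition of $\omega$ gives
$$0<\omega\le2,\qquad\omega(s')\le\max\Big(\frac s{s'},\frac{s'}s\Big)^{1/2}\omega(s),\qquad\int_{\mathcal S}\frac{\omega(s)}s\le8.\tag{10}$$
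In particular, $b$ is finite and increasing. Moreover,
$$\int_0^\infty\omega(s)e^{-2xs}\,ds\le\frac{C\omega(1/x)}x,\qquad\int_0^\infty\omega(1/x)e^{-2xs}\,dx\le\frac{C\omega(s)}s.\tag{11}$$
We also have $\int_{s/2}^sq\le\sqrt2(1+\log2)\omega(s)\le2.5\,\omega(s)$. Cauchy–Schwarz on $[s/2,s]$, followed by (10), yields
$$b(s)\ge\frac{s^2}{10\,\omega(s)},\qquad\int_s^\infty\frac{du}{b(u)}\le\frac{20\,\omega(s)}s\le20\,q(s).\tag{12}$$

**Step 2: a Hilbert space estimate.** Let $X=L^2(\mathcal S,1/q)$ and $Y=L^2(\mathcal S,b)$. By Fubini's theorem,
$$\|y\|_Y^2=\int_0^\infty\|y_\tau\|_X^2\,d\tau.\tag{13}$$
For bounded scalar $f\in L^2(0,\infty)$, let $\Gamma f(s)=\int f(t)h(t+s)\,dt$. Define $Ef$ and $Lf$ in the same way from their kernels. If $S_\tau$ denotes the right shift, then
$$(\Gamma f)_\tau=\Gamma S_\tau f=ES_\tau f+LS_\tau f.$$
Cauchy–Schwarz gives $|Ef(s)|^2\le\epsilon q(s)\int|E(t,s)||f(t)|^2dt$. Hence $\|Ef\|_X^2\le\epsilon^2\int|f|^2p$, and
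$$\int_0^\infty\|ES_\tau f\|_X^2\,d\tau\le\epsilon^2\|f\|_2^2.\tag{14}$$
Each $v_n$ lies in $X$, because $|v_n|^2/q\le|v_n|/\kappa$. By Young's inequality, $L$ satisfies (14) with some finite constant in place of $\epsilon^2$. Thus $\Gamma$ extends to a bounded operator $L^2\to Y$.

Let $\{e_n\}$ be an $X$-orthonormal basis of the span of the $v_n$. Define $K:Y\to L^2((0,\infty),\mathbb C^N)$ by $(Ky)_n(\tau)=(y_\tau,e_n)_X$, with any unused coordinates set to zero. Since $LS_\tau f$ lies in this span, (13) and (14) imply
$$\|\Gamma f\|_Y^2\le\epsilon^2\|f\|_2^2+\|K\Gamma f\|^2.$$
By (12), the Hilbert–Schmidt norm of $K$ satisfies
$$\|K\|_{\rm HS}^2=\sum_n\int_{\mathcal S}\frac{|e_n(s)|^2}{q(s)^2}\Big(\int_s^\infty\frac{du}{b(u)}\Big)\le20N .$$
So $\|Ky\|^2\le\frac12\|y\|_Y^2$ on a closed subspace of codimension at most $40N$. On its preimage under $\Gamma$, we have $\|\Gamma f\|_Y\le\sqrt2\epsilon\|f\|_2$.

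**Step 3: an invariant subspace.** Because $b$ increases, the left shifts $T_\tau y=y_\tau$ form a strongly continuous contraction semigroup on $Y$. Its cogenerator $T=I-2\int_0^\infty e^{-\tau}T_\tau\,d\tau$ is therefore a contraction. We have $\Gamma S=T\Gamma$ with $S=I-2\int_0^\infty e^{-\tau}S_\tau\,d\tau$.

Write $\tilde f(z)=\int_0^\infty f(t)e^{-zt}dt$, where $z=x+iy$ and $x>0$. This transform identifies $L^2$ with the Hardy space of the right half-plane. It turns $S$ into the isometry of multiplication by $(z-1)/(z+1)$. Lemma A.1 and Beurling's theorem now give a Blaschke product $B$ of degree $n\le40N$ such that
$$\|\Gamma(\beta*f)\|_Y\le2\epsilon\|f\|_2\qquad(f\in L^2).\tag{15}$$
Here $\beta$ is the finite measure on $[0,\infty)$ with Laplace transform $B$.

**Step 4: a pair of dual norms.** We use a weighted form of the duality between the Bloch and Bergman spaces. For $v\in\mathbb C^d$, let
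$$|v|_x=\Big(\sum_j\omega_j(1/x)|v_j|^2\Big)^{1/2},$$
and let $|\cdot|_x^*$ be the dual norm. By (10), $|v|_{x'}\le\max(x/x',x'/x)^{1/4}|v|_x$.

For $g$ with $\int_{\mathcal S}u|g|<\infty$, put
$$\Phi_g(z)=\int_0^\infty u^2g(u)e^{-zu}\,du,\qquad[g]=\sup_z\,x\,|\Phi_g(z)|_x^* .$$
Call $G$ *admissible* if it is continuous, $|G(u)|/u$ is bounded, and $\tilde G$ is integrable on every vertical line in the right half-plane. Put
$$\|G\|_A=\iint_{x>0}|\tilde G(z)|_x\,dx\,dy.$$
For admissible $G$, Fourier inversion gives
$$\int_{\mathbb R}\Phi_g(\bar z)^\top\tilde G(z)\,dy=2\pi\int_{\mathcal S}u^2gG\,e^{-2xu}.$$
Multiplying by $x$ and integrating over $x>0$ turns the right side into $\frac\pi2\langle g,G\rangle$. Thus
$$|\langle g,G\rangle|\le[g]\,\|G\|_A.\tag{16}$$

Let $\mathcal D$ be the space of $G$ whose transform is rational, has its poles in $\operatorname{Re}z<0$, and is $O(|z|^{-3})$ at infinity. These functions are admissible and have finite norm. The function $G(u)=vu^2e^{-zu}$ belongs to $\mathcal D$, with $\tilde G(w)=2v/(w+z)^3$. It satisfies
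$$\|G\|_A\le4|v|_x\int_0^\infty\frac{\max(x/x',x'/x)^{1/4}}{(x+x')^2}\,dx'\le\frac{C|v|_x}x.$$
Consequently,
$$[g]\le C\sup\{|\langle g,G\rangle|:G\in\mathcal D,\ \|G\|_A\le1\}.\tag{17}$$

Now take $g(u)=\int h(u+t)\,\beta(dt)$, which satisfies $\int_{\mathcal S}u|g|<\infty$. The function $u^2e^{-zu}/2$ is the convolution of $e^{-zt}$ and $se^{-zs}$. Hence
$$v^\top\Phi_g(z)=2\big\langle\Gamma(\beta*e^{-z\,\cdot}),\,vse^{-zs}\big\rangle .$$
By (15), (12) and (11), the modulus is at most
$$4\epsilon(2x)^{-1/2}\Big(10\int_{\mathcal S}|v|^2\omega e^{-2xs}\Big)^{1/2}\le\frac{C\epsilon|v|_x}x.$$
So $[g]\le C\epsilon$. By (16),
$$|\langle h,\beta*F\rangle|=|\langle g,F\rangle|\le C\epsilon\|F\|_A\qquad(F\in\mathcal D).\tag{18}$$

**Step 5: division by $B$.** To use (18), we must bound $\|F\|_A$ by $\|\beta*F\|_A$. We achieve this by prescribing $O(N)$ zeros of $\tilde F$.

The function $1-|B|$ vanishes on the imaginary axis, and $B$ covers the unit disc $n$ times. Hardy's inequality in $x$ gives
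$$\iint\frac{(1-|B|)^2}{x^2}\,dx\,dy\le4\iint|B'|^2\,dx\,dy=4\pi n.\tag{19}$$
Let $\Omega=\{|B|<1/2\}$, and let $\delta\le1/20$ be an absolute constant, fixed below. Choose a maximal set $Z\subset\Omega$ such that the discs $|w-\zeta|<\delta\operatorname{Re}\zeta$, $\zeta\in Z$, are disjoint.

The Schwarz–Pick inequality gives $|B'(w)|\le1/(2\operatorname{Re}w)$, so $|B|\le3/4$ on these discs. Each therefore contributes at least $\delta^2/C$ to (19), and $|Z|\le Cn/\delta^2$. By maximality, every $z\in\Omega$ lies within $3\delta x$ of $Z$.

Suppose that $F\in\mathcal D$ and $\tilde F$ vanishes on $Z$. Cauchy's estimate gives, for $z\in\Omega$,
$$|\tilde F(z)|_x\le\frac{C\delta}{x^2}\iint_{|w-z|<x/2}|\tilde F(w)|_{\operatorname{Re}w}\,dA(w),$$
where $dA$ is area measure. Integrating over $\Omega$ and exchanging the integrals yields $\iint_\Omega|\tilde F|_x\le C\delta\|F\|_A$. Fix $\delta$ so that this factor is at most $1/2$. Since $|B|\ge1/2$ outside $\Omega$,
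$$\|F\|_A\le2\iint_{\Omega^c}|\tilde F|_x\le4\|\beta*F\|_A.\tag{20}$$

**Step 6: construction of the RNN.** List the zeros of $B$, with multiplicity, followed by the points of $Z$, as $\zeta_1,\dots,\zeta_k$. Then $k\le CN$. Let $\mathcal D_0\subset\mathcal D$ consist of the $G$ for which $\tilde G$ vanishes on this list, with multiplicity.

Every $G\in\mathcal D_0$ equals $\beta*F$, where $\tilde F=\tilde G/B$ vanishes on $Z$ and $F\in\mathcal D$. By (18) and (20),
$$|\langle h,G\rangle|\le C\epsilon\|G\|_A\qquad(G\in\mathcal D_0).$$
By the Hahn–Banach theorem, this functional extends to $\mathcal D$ with the same bound. Its difference from $\langle h,\cdot\rangle$ vanishes on $\mathcal D_0$. That difference is thus a linear combination of the finitely many functionals that define $\mathcal D_0$. It equals $\langle h_1,\cdot\rangle$, where each component of $h_1$ is annihilated by $\prod_j(\partial_u+\zeta_j)$. By (17), $[h-h_1]\le C\epsilon$.

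Put $\hat h=\operatorname{Re}h_1$ and $r=h-\hat h$. Conjugation preserves $[\cdot]$, so
$$[r]\le C\epsilon.\tag{21}$$
All components of $\hat h$ are annihilated by the real operator $\prod_j(\partial_u+\zeta_j)(\partial_u+\bar\zeta_j)$. Let $W$ be its companion matrix, which is stable. Then $\hat h(u)^\top=c^\top e^{Wu}U$, where $c$ is the first coordinate vector and the columns of $U$ hold the initial data. This is an RNN of width $2k\le CN$. If $k=0$, then $\hat h=0$.

**Step 7: return to $L^1$.** For almost every $t$, the function $r_t-E(t,\cdot)$ lies in the span of the $v_n$ and the rows of $e^{Ws}U$. Take a space of dimension $1\le M\le CN$ containing this span, and apply Lemma A.2. Define
$$a_n(y)=\langle y,\psi_n\rangle,\qquad\Pi y=M\lambda\sum_na_n(y)\psi_n .$$
Then $\Pi$ is a projection onto that space. For every measurable $J\subset\mathcal S$,
$$\int_J|\Pi y|\le\sqrt{M\lambda(J)}\,\|a(y)\|_2,\qquad\|a(y)\|_2\le\|y\|_{L^1},$$
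where $\lambda(J)=\int_J\lambda$.

We have $r_t=(I-\Pi)E(t,\cdot)+\Pi r_t$. Let $J_t=[t,2t]\times\{1,\dots,d\}$, and note that $\int_0^\infty\lambda(J_t)\,dt/t=\log2$. By Cauchy–Schwarz in $t$,
$$\frac16\int_{\mathcal S}u|r|=\int_0^\infty\!\!\int_{J_t}|r_t|\,dt\le(1+\sqrt M)\epsilon+\sqrt{M\log2}\,\Big(\int_0^\infty t\|a(r_t)\|_2^2\,dt\Big)^{1/2}.\tag{22}$$

To bound the last integral, let $f$ be bounded with compact support in $(0,\infty)$. Then $f*\psi_n$ is admissible. Cauchy–Schwarz, Plancherel's theorem and (11) give
$$\|f*\psi_n\|_A\le\Big(\iint|\tilde f|^2\Big)^{1/2}\Big(\iint|\tilde\psi_n|_x^2\Big)^{1/2}\le C\Big(\int_0^\infty\frac{|f|^2}t\,dt\Big)^{1/2}\Big(\int_{\mathcal S}\frac{\psi_n^2\omega}s\Big)^{1/2}.$$
Since $\int f(t)a_n(r_t)\,dt=\langle r,f*\psi_n\rangle$, duality with (16) and (21) gives
$$\int_0^\infty t|a_n(r_t)|^2\,dt\le C\epsilon^2\int_{\mathcal S}\frac{\psi_n^2\omega}s .$$
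Now sum over $n$, using $\sum_n\psi_n^2\le1$ and (10). The last integral in (22) is at most $C\epsilon^2$. Hence the RNN has error $\int_{\mathcal S}u|r|\le C\sqrt N\epsilon$. Padding it with unused stable states completes the proof. □

## B Approximation rates and the exact exponent

### B.1 Low rank approximation on a square

For a matrix, $\|\cdot\|_\infty$ denotes the largest absolute row sum. The next lemma is a Hankel form of Malykhin (2026, Proposition 1.7). The proof uses interpolation on a typical range, as in Alman & Williams (2017), and tensor factors of coprime orders, as in Dvir & Liu (2020) and Sinai (2026).

**Lemma B.1.** *For each $\eta\in(0,1/2)$ there are $\delta\in(0,1)$ and $C_\eta$ with the following property. Every real $n\times n$ Hankel matrix $A$ with entries in $[-1,1]$ admits a real matrix $A'$ with*
$$\operatorname{rank}A'\le C_\eta n^{1-\delta},\qquad\|A-A'\|_\infty\le C_\eta n^{1/2+\eta}.$$

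*Proof.* Let $\kappa=\eta/10$, and let $2a$ be the product of the first $r\ge2$ primes. These primes are at most $r^2$, and $a\ge r!$. Fix $r$ so large that
$$\kappa^2r\ge9,\qquad(13r/\kappa)^{2r}\le a^3,\qquad a^{4\kappa}\ge4 .$$
By padding, we may assume $n=a^k$ with $k\ge1$. Write the indices in base $a$. A sum of two digits is determined by its residue modulo $2a$. Hence $A$ is a submatrix of $(f(x+y))_{x,y\in\mathbb G}$, where $\mathbb G=\mathbb Z_{2a}^k$ and $|f|\le1$.

This larger matrix equals $FDF$, where $F$ is the unitary Fourier matrix of $\mathbb G$ and $D$ is diagonal with $\sum|D_{xx}|^2\le|\mathbb G|^2$. Let $D'$ be obtained by setting to zero the entries of modulus greater than $e^k|\mathbb G|^{1/2}$. There are at most $e^{-2k}|\mathbb G|$ such entries.

By the Chinese remainder theorem, we may take $F$ to be a tensor product of $K=rk$ Fourier matrices of prime order. Each has fourth power $I$. It therefore equals $i^{Z_j}$ for a Hermitian $Z_j$ with spectrum in $\{0,1,2,3\}$, and $\|Z_j\|_\infty\le3r$. Thus $F=i^Z$, where $Z$ is the sum of the $Z_j$ acting on their respective factors.

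By Hoeffding's inequality, all but $2e^{-2\kappa^2K/9}|\mathbb G|\le2e^{-2k}|\mathbb G|$ eigenvalues of $Z$ lie in a set $\{z_0,\dots,z_0+\ell\}\subset[0,3K]$ with $\ell\le2\kappa K$. On the corresponding eigenspaces, $F$ agrees with
$$F'=i^{z_0}\sum_{j=0}^\ell(i-1)^j\binom{Z-z_0I}j .$$
Moreover,
$$\|F'\|_\infty\le\sum_{j\le2\kappa K}\frac{(9Kr)^j}{j!}\le(13r/\kappa)^{2\kappa K}\le n^{3\kappa}.$$
It follows that $FDF-F'D'F'$ has rank at most $5e^{-2k}|\mathbb G|\le5e^{-k}n$, and
$$\|F'D'F'\|_\infty\le n^{6\kappa}4^kn^{1/2}\le n^{1/2+\eta}.$$
Restrict to the submatrix and take real parts, which at most doubles the rank. This proves the lemma with $\delta=1/\log a$. □

Define $\gamma(\alpha)=\min\{1/2-\eta,\alpha\delta(\eta)\}$, choosing $\eta=\eta(\alpha)$ so that this minimum is at least $\alpha/(\alpha+1)$ times its supremum over $\eta$. Then $0<\gamma(\alpha)<1/2$ and $\gamma(\alpha)\to1/2$. From now on, write $\theta=\alpha+\gamma(\alpha)$.

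**Lemma B.2.** *Let $g\in C^\alpha[0,2]$ be real, with $|g^{(j)}|\le1$ for $0\le j\le\alpha$. For each integer $N\ge0$ there are continuous real functions $\varphi_n,v_n$ with*
$$\sup_{0\le t\le1}\int_0^1\Big|g(t+s)-\sum_{n=1}^N\varphi_n(t)v_n(s)\Big|\,ds\le C_\alpha(N+1)^{-\theta}.$$

*Proof.* Extend $g$ to a $4$-periodic function with $C^\alpha$ norm at most $C_\alpha$, and rescale the period to $1$. By Jackson's theorem, $g=\sum_{j\ge0}g_j$, where $g_j$ is a trigonometric polynomial of degree at most $2^j$ and $\|g_j\|_\infty\le C_\alpha2^{-j\alpha}$.

Put $k=2^j$ and $n=4k$. Let $\mathcal V_k=2\mathcal F_{2k}-\mathcal F_k$ be the de la Vallée-Poussin kernel, where $\mathcal F_k$ is the Fejér kernel of degree $k-1$. For $0\le x<n$, set $w_x(t)=\mathcal V_k(t-x/n)/n$. Averaging over the grid integrates trigonometric polynomials of degree less than $n$ exactly. Therefore
$$g_j(t+s)=\sum_{x,y}w_x(t)\,g_j\Big(\frac{x+y}n\Big)w_y(s),\qquad\sum_x|w_x(t)|\le3,\qquad\int_0^1|w_y|\le\frac3n .$$
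Applying Lemma B.1 to the middle matrix gives an approximation of $g_j(t+s)$ with rank at most $C_\alpha2^{j(1-\delta)}$ and error at most $C_\alpha2^{-j(\alpha+1/2-\eta)}$.

Given $K\ge1$, keep the terms with $2^j\le K$ exactly; their sum has rank at most $2K+1$. Approximate those with $K<2^j\le K^{1/(1-\delta)}$ as above, and discard the rest. The total rank is at most $C_\alpha K$. The error is at most
$$C_\alpha\big(K^{-\alpha-1/2+\eta}+K^{-\alpha/(1-\delta)}\big)\le C_\alpha K^{-\theta}.$$
Take $K$ proportional to $N$. For bounded $N$, the zero approximation suffices. □

### B.2 Proofs

*Proof of Theorem 4.2.* **Step 1: a low rank kernel.** On the square $[i,i+1]\times[j,j+1]$, the kernel $\rho(t,s)=h(t+s)$ and its derivatives up to order $\alpha$ are bounded by $e^{-i-j}$. Apply Lemma B.2 there with rank $\lfloor Ne^{-(i+j)/(2\theta)}\rfloor$, and extend the factors by zero. The ranks sum to at most $C_\alpha N$. The errors sum to at most $C_\alpha N^{-\theta}\sum_{i,j}e^{-(i+j)/2}$. After rescaling $N$, we obtain a temporal product $L$ of rank at most $N$ with
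$$\|\rho-L\|_{L^1}\le C_\alpha N^{-\theta}.$$

**Step 2: recurrent factors.** Let $\nu=\alpha+2$ and $\mathcal W_k=\operatorname{span}\{e^{-jt/\nu}:1\le j\le k\}$. We use the exponential substitution of Li et al. (2021). The function $h(-\nu\log w)/w$ has $j$-th derivative bounded by $C_\alpha w^{\nu-1-j}$ for $j\le\alpha$, so it extends to $C^\alpha[0,1]$. Jackson's theorem then gives $h_k\in\mathcal W_k$ with
$$|h(u)-h_k(u)|\le C_\alpha k^{-\alpha}e^{-u/\nu}.$$
This proves the upper bound in (6) for every $h\in\mathcal C^\alpha$. It also shows that $\rho_k(t,s)=h_k(t+s)\in\mathcal W_k\otimes\mathcal W_k$ satisfies $\|\rho-\rho_k\|_{L^1}\le C_\alpha k^{-\alpha}$.

Next substitute $e^{-t/\nu}=(1+\cos\vartheta)/2$. The map $\varphi\mapsto\varphi(t(\vartheta))t'(\vartheta)$ is an isometry from $L^1(0,\infty)$ onto $L^1(0,\pi)$. It sends $\mathcal W_k$ onto the sine polynomials of degree at most $k$. Taking de la Vallée-Poussin means of odd extensions therefore defines an operator $\Pi_k$ on $L^1(0,\infty)$. It has norm at most $3$, fixes $\mathcal W_k$, and maps into $\mathcal W_{2k}$.

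For $m\ge2$, put $k=\lfloor m/2\rfloor$ and $\hat\rho=(\Pi_k\otimes\Pi_k)L$. Then
$$\|\rho-\hat\rho\|_{L^1}\le\|\rho-\rho_k\|_{L^1}+9\|\rho_k-L\|_{L^1}\le C_\alpha(m^{-\alpha}+N^{-\theta}).$$
The kernel $\hat\rho$ is a sum of $N$ products with factors in $\mathcal W_m$. It has the form (2) with $V=W=-\operatorname{diag}(1,\dots,m)/\nu$ and $c=U=(1,\dots,1)^\top$, where $P$ and $Q$ hold the coefficients. For $m=1$, take $\hat\rho=0$. This proves (5).

**Step 3: a sign pattern far from all recurrences.** We use Warren's bound, in the form that allows zeros (Warren, 1968; Pollack & Roy, 1993). It states that $n$ real polynomials of degree at most $D$ in $k\le n$ variables realise at most $(8eDn/k)^k$ sign vectors in $\{-1,0,1\}^n$.

Let $m_n=\lfloor n/(100\log n)\rfloor$, and suppose that $m_n\ge1$. Consider real sequences $y_1,\dots,y_n$ that satisfy a monic linear recurrence of order $m_n$. Their entries are polynomials of degree at most $n$ in the $2m_n$ coefficients and initial values. They therefore realise at most $(4en^2)^{2m_n}<e^{n/8}$ sign vectors.

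A uniformly random $\xi\in\{\pm1\}^n$ agrees with a fixed sign vector in more than $3n/4$ places with probability at most $e^{-n/8}$. So there is a $\xi^{(n)}$ such that every sequence above has $\xi_k^{(n)}y_k\le0$ for at least $n/4$ indices. Recurrences of lower order are special cases. If $m_n=0$, choose $\xi^{(n)}$ arbitrarily.

**Step 4: the target $h_\alpha$.** Fix a smooth nonzero $\chi\ge0$ supported in $(0,1)$. For $j\ge1$, divide $[1+\frac1{j+1},1+\frac1j]$ into $n=2^j$ cells of length $\ell_j=2^{-j}/(j(j+1))$. On the $k$-th cell, with left endpoint $u_{jk}$, set
$$h_\alpha(u)=\kappa_\alpha\,j^{-1}\ell_j^\alpha\,\xi_k^{(n)}\chi\Big(\frac{u-u_{jk}}{\ell_j}\Big),$$
and set $h_\alpha=0$ elsewhere. All derivatives up to order $\alpha$ tend to zero at $u=1$. Thus $h_\alpha\in\mathcal C^\alpha$ for small $\kappa_\alpha>0$.

Given $m\ge2$, take the least $j$ with $m\le m_{2^j}$, so that $2^j\le Cm\log m$. Let $\hat h(u)=c^\top e^{Wu}U$ for any real $m\times m$ matrix $W$. For each $\vartheta\in(0,1)$, the samples $\hat h(u_{jk}+\vartheta\ell_j)$ satisfy a monic recurrence of order $m$, by the Cayley–Hamilton theorem for $e^{W\ell_j}$. At least $n/4$ of them thus have error at least $\kappa_\alpha j^{-1}\ell_j^\alpha\chi(\vartheta)$. Integrating over $\vartheta$ gives
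$$\int_1^2|h_\alpha-\hat h|\,du\ge c_\alpha j^{-1}2^j\ell_j^{\alpha+1}\ge c_\alpha m^{-\alpha}(\log m)^{-3\alpha-3}.\tag{23}$$
This proves the lower bound in (6). □

*Proof of Corollary 4.3.* The upper bound in (7) and the inequalities (8) follow from (4), monotonicity and $\mathcal E_N\le\mathcal R_N$.

By (4) and (6), $\mathcal E_N(h_\alpha)>0$. Letting $m\to\infty$ in (5) gives $\mathcal E_N(h_\alpha)\le C_\alpha N^{-\theta}$. Hence, for $N\ge2$,
$$\frac{\mathcal R_{C_0N}(h_\alpha)}{\mathcal E_N(h_\alpha)}\ge c_\alpha N^{\gamma(\alpha)}(\log N)^{-3\alpha-3}.$$
Also $\theta_{\mathcal R}(h_\alpha)=\alpha$ and $\theta_{\mathcal E}(h_\alpha)\ge\alpha+\gamma(\alpha)$. Since $\gamma(\alpha)\to1/2$, both sharpness claims follow. □

## C Time-varying recurrences

*Proof of Theorem 4.4.* **Step 1: partition of the past.** Consider the following families of pairs $(J,I)$, where $J$ is an input interval, $I$ is an output interval, and $k$ ranges over $\mathbb Z$.

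- For each $l\ge1$: $J=[k,k+1)$ and $I=J+l$. Give this family the weight $a=e^{1-l}$.
- For each $j\ge1$: $J=2^{-j}[2k,2k+1)$ and $I=J+2^{-j}$. Give this family the weight $a=2^{-j}$.

For fixed $t$, each family contains at most one pair with $t\in I$. By the binary expansion of $t$, the corresponding intervals $J$ partition $(-\infty,t)$.

Let $\ell=|J|$, and use the coordinates $t=\inf I+\ell t'$ and $s=\sup J-\ell s'$. The target kernel becomes
$$h(t-s)=h\big(\operatorname{dist}(I,J)+\ell(t'+s')\big).$$
Apply Lemma B.2 with rank $N_a=\lfloor Na^{1/(2\theta)}\rfloor$, using the same factors throughout each family. A family contributes at most $C_\alpha a(N_a+1)^{-\theta}\le C_\alpha a^{1/2}N^{-\theta}$ to the peak error. The total is at most $C_\alpha N^{-\theta}$.

**Step 2: realisation.** Assign $N_a$ states to each pair $(J,I)$. During $J$, they integrate the input against the factors $v_n$, with $W_t=0$. They then hold their values, and during $I$ they are read out with the factors $\varphi_n$. Finally, they are damped for a time $\ell$ with diagonal entries $-\Lambda$, and become available for reuse.

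The family indexed by $l$ needs $l+2$ such groups of states, and the family indexed by $j$ needs two. The total number of states is at most $C_\alpha N$. Only finitely many $N_a$ are nonzero, so the coefficients are bounded, piecewise continuous and periodic.

Each damping phase multiplies the old contents by $e^{-\Lambda\ell}$. Summing a geometric series shows that their effect on the output tends to zero uniformly as $\Lambda\to\infty$. Take $\Lambda$ large and $N$ proportional to $m$. This proves the upper bound; for bounded $m$, the zero model suffices.

**Step 3: lower bounds.** With constant coefficients, the peak error is $\int_0^\infty|h_\alpha-\hat h|$, so (23) applies.

For a general model with peak error $\epsilon$, let $\Psi$ be the transition matrix of $W_t$. Its kernel from input time $-s$ to output time $t$ is
$$c_t^\top\Psi(t,0)\cdot\Psi(0,-s)U_{-s}.$$
Restricted to $(t,s)\in[0,2]^2$ and extended by zero, this is a temporal product of rank at most $m$. Since $h_\alpha$ is supported in $[1,2]$, its $L^1$ error is at most $2\epsilon$. Theorem 4.1 gives $\mathcal R_{C_0m}(h_\alpha)\le2C_0\sqrt m\,\epsilon$, and (6) completes the proof. □
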